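# Online bipartite matching with low-order advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the histogram of online vertex types an algorithm for online bipartite matching needs to be told. Advice of *order $k$* gives the number of common neighbors of every set of at most $k$ offline vertices. Order 1 is the degree advice of Aamand et al. (2022), and any order above $\log_2 n$ is equivalent to the histogram advice of Choo et al. (2024). Under adversarial arrivals, we show that even exact advice of order $c\log n/\log\log n$ cannot improve on the advice-free ratio $1-1/e$. Under random arrivals, constant order is nearly as good as the whole histogram: the optimal competitive ratio is $1-2^{-\Theta(k)}$. Our algorithm rests on a structural fact. Advice of order $k$ determines all online vertices except for a set whose adjacency matrix has rank at most a $2^{-\Omega(k)}$ fraction of its size.

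## 1 Introduction

In online bipartite matching (Karp et al., 1990), a set $U$ of $n$ offline vertices is known in advance and a set $V$ of $n$ online vertices arrives one at a time. Each arrival reveals its neighborhood, called its *type*, and must at once be matched to a free neighbor or discarded. Performance is measured against the size $n^*$ of a maximum matching. In the standard application, offline vertices are advertisers and online vertices are page views.

Forecasts of the arrivals can be supplied as *advice*, and two natural forms of advice behave very differently. Aamand et al. (2022) supply the degree of every offline vertex. They show that even exact degrees leave the worst-case ratio at $1-1/e$. Choo et al. (2024) supply the entire histogram of types. An exact histogram yields a maximum matching, and they show how to test an untrusted one when arrivals are randomly ordered.

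These are the two ends of a hierarchy, because degrees are the one-dimensional marginals of the histogram. Next come the overlaps between the audiences of two advertisers, then of three, and so on. Each such count concerns only a few advertisers, whereas an entry of the histogram specifies a visitor's compatibility with all $n$ of them. We call the overlaps of up to $k$ advertisers the *advice of order $k$*.

**Goal 1.1.** *Determine how large $k$ must be for advice of order $k$ to yield a nearly maximum matching.*

We make the following contributions towards Goal 1.1.

**1. Impossibility under adversarial arrivals.** For $k\le c\log n/\log\log n$, no algorithm with exact advice of order $k$ has ratio better than $1-1/e+o(1)$ (Theorem 3.1). This extends the bound of Aamand et al. from order 1 to within a factor $O(\log\log n)$ of the order that reveals the whole graph.

**2. Exponential convergence under random arrivals.** Our algorithm DecodeAndMatch has ratio $1-O(2^{-k/48})$ on every graph, whatever the value of $n^*$ (Theorem 4.1). No algorithm has ratio better than $1-\Omega(4^{-k}/k)$ (Theorem 4.2). Hence order $\Theta(\log(1/\varepsilon))$ is necessary and sufficient for ratio $1-\varepsilon$. The algorithm degrades gracefully when the advice comes from an inaccurate histogram, and it can be protected against arbitrary advice (Theorem 5.1).

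| Exact advice | Adversarial | Random order |
|---|---|---|
| None | $1-1/e$ | between $0.696$ and $0.823$ |
| Order $k\le c\log n/\log\log n$ (this work) | $1-1/e$ | $1-2^{-\Theta(k)}$ |
| Histogram, or order $k>\log_2 n$ | $1$ | $1$ |

*Table 1: Optimal competitive ratios for large $n$.*

## 2 Preliminaries and related work

We identify a type with its indicator vector in $\{0,1\}^U$, and write $P(v)$ for the value of a polynomial $P$ at the type of $v$. The histogram $c^*$ counts the online vertices of each type. Exact advice of order $k$ is the table
$$d(Y)=|\{v\in V: Y\subseteq N(v)\}|,\qquad Y\subseteq U,\ |Y|\le k .$$
Equivalently, it gives $\sum_{v\in V}P(v)$ for every polynomial $P$ of degree at most $k$. The table may take more space to write than $c^*$, but it is a function of $c^*$. Our concern is the information it carries.

For $W\subseteq V$ and $Y\subseteq U$, let $N_W(Y)$ be the set of vertices of $W$ with a neighbor in $Y$. Let $\nu(W,Y)$ be the maximum matching size between $W$ and $Y$, and let $\operatorname{rk}(W,Y)$ be the real rank of their 0/1 adjacency matrix. A fractional matching is *$\gamma$-spread* if every edge has weight at most $\gamma$.

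**Arrival models.** An adversary fixes the graph in advance. It also fixes the order in the *adversarial* model, while in the *random* model the order is a uniform permutation. The competitive ratio is the worst case of $\mathbb E[\text{number of matches}]/n^*$.

### 2.1 Advice-free online bipartite matching

Ranking gives the offline vertices independent uniform ranks in $[0,1]$ and matches each arrival to its free neighbor of least rank. Its ratio $1-1/e$ is optimal for adversarial arrivals (Karp et al., 1990). For random arrivals it attains $0.696$ (Mahdian and Yan, 2011), and no advice-free algorithm exceeds $0.823$ (Manshadi et al., 2012). We use the following standard property.

**Lemma 2.1.** *Fix all ranks and arrival times. Adding an offline vertex can only enlarge the set of free offline vertices at each time. Adding an online vertex can only shrink it.*

*Proof.* Suppose two runs have nested free sets before a common arrival. If the run with the larger set takes a vertex of the smaller set, the other run takes it too. So the sets stay nested. ∎

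Karande et al. (2011) showed that Ranking is nearly optimal under random arrivals when the graph has many disjoint perfect matchings. Lemma 4.6 is a fractional version of their result, which we prove by the gain-sharing method of Devanur et al. (2013).

### 2.2 Matching with advice

Given a histogram, the Mimic procedure of Choo et al. (2024) computes a maximum matching of the predicted graph. It then gives each arrival an unused partner of a predicted vertex of the same type, if one remains. Their algorithm tests the histogram on a short prefix and either continues with Mimic or switches to an advice-free baseline. Burathep et al. (2026) extend the analysis to any predicted matching of linear size.

Both guarantees improve on the baseline only when the predicted histogram is close to $c^*$ in $L_1$ distance. Low-order advice does not provide such a histogram, since two graphs with the same advice may have no type in common.

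Kumar et al. (2019) study graphs with a known part and an adversarial part. We will also obtain a known part, but ours may be empty, and the gain comes from the structure of the remainder. Planning from a random prefix is due to Devanur and Hayes (2009).

### 2.3 Trades and approximate inclusion–exclusion

Two disjoint multisets of types with the same advice of order $k$ form a *$[k]$-trade*. Each side of a nonempty $[k]$-trade has at least $2^k$ members (Frankl and Pach, 1983; Hwang, 1986; see Lemma 4 of Ghorbani et al., 2020). Consequently, advice of order $k>\log_2 n$ determines $c^*$.

Ghorbani et al. study the affine rank over $\mathbb F_2$ of trades of nearly minimum size. We need an upper bound on the real rank of trades of any size. For general real vectors, Kruskal-type theorems bound the rank of a minimal dependency among $k$-th tensor powers by about $1/k$ times its size (Lovitz and Petrov, 2023). Lemma 4.3 gives an exponentially small factor for Boolean vectors. Rescaling rows in order to bound a rank is a familiar device; see Barak et al. (2011).

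Linial and Nisan (1990) showed that $k$-wise intersections fail to approximate the size of a union of $q$ sets when $k\ll\sqrt q$; see also Kahn et al. (1996). Lemma 3.2 is an integral version of this phenomenon with controlled size. It interpolates at square nodes, as in Špalek (2008).

## 3 Impossibility for adversarial arrivals

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for all large $n$ and all $k\le c\log n/\log\log n$. Under adversarial arrivals, every randomized algorithm with exact advice of order $k$ has competitive ratio at most $1-1/e+O(1/\log\log n)$, even on graphs with $n^*=(1-o(1))n$.*

We will hide the classical triangular instance behind a few extra vertices. The next lemma provides a large family $\mathcal S$ whose presence can be concealed by two small families.

**Lemma 3.2.** *For integers $k,C\ge2$, there are a prime $q$, a multiple $m\le (Ck)^{O(k)}$ of $q$, and multisets $\mathcal S,\mathcal A,\mathcal B$ of nonempty subsets of $\mathbb F_q$ such that:*

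1. *Every nonempty set of at most $k$ elements is contained in equally many members of $\mathcal S\uplus\mathcal A$ and of $\mathcal B$.*
2. *$|\mathcal S|=m$, and one can select an element from each member of $\mathcal S$ so that every element is selected $m/q$ times.*
3. *$|\mathcal A|+|\mathcal B|\le 8m/C$.*

*Proof.* Choose a prime $q\in[Ck^2,2Ck^2]$. For $1\le j\le q$, let $\mathcal D_j$ be the multiset of the $q^k$ sets
$$\{a\in\mathbb F_q: f(a)\in\{0,\dots,j-1\}\},$$
where $f$ ranges over polynomials of degree less than $k$. A set of size $t\le k$ is contained in exactly $q^k(j/q)^t$ members of $\mathcal D_j$.

Lagrange interpolation of $x^t$ at the nodes $Ci^2$, $0\le i\le k$, gives
$$1=\sum_{i=1}^k\lambda_i\,(Ci^2)^t\quad(1\le t\le k),\qquad \lambda_i=\prod_{0\le l\le k,\ l\ne i}\frac{1-Cl^2}{C(i^2-l^2)} .\tag{1}$$
We have $\prod_{l\ne i}|i^2-l^2|=(k-i)!\,(k+i)!/2$. So $H\lambda_i$ is an integer for $H=qC^k(2k)!$, and
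$$|\lambda_i|\le\frac{2\,(k!)^2}{Ci^2\,(k-i)!\,(k+i)!}\le\frac2{Ci^2},\qquad \sum_{i=1}^k|\lambda_i|\le \frac4C .$$

Let $\mathcal S$ consist of $H$ copies of $\mathcal D_1$. Put $H|\lambda_i|$ copies of $\mathcal D_{Ci^2}$ into $\mathcal A$ if $\lambda_i<0$, and into $\mathcal B$ otherwise. Discard all empty sets and let $m=|\mathcal S|$. Then $q$ divides $m$, and $m\le Hq^k=(Ck)^{O(k)}$.

Equation (1) gives the first property. By the Bonferroni inequality, at least a fraction $1-\binom q2/q^2\ge\frac12$ of the members of $\mathcal D_1$ are nonempty. Thus $m\ge Hq^k/2$, which gives the third property.

Finally, $\mathcal S$ is invariant under translations of $\mathbb F_q$. Dividing each member equally among its elements therefore puts load $m/q$ on every element. Integrality of flows gives the second property. ∎

*Proof of Theorem 3.1.* We may take $k=\lfloor c\log n/\log\log n\rfloor$. Apply Lemma 3.2 with $C=2^{L+3}$, where $L=\lfloor\log_2\log_2n\rfloor$. If $c$ is small enough, then $m\le\sqrt n$. Replicate the three multisets equally, as many times as possible subject to $(L+1)m\le n$. Now $Lm=(1-o(1))n$.

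Take $L$ blocks of $m$ offline vertices. Divide block $j$ into equal cells $U_{j,a}$, $a\in\mathbb F_q$. For $T\subseteq[L]$ and $Z\subseteq\mathbb F_q$, let $T\otimes Z$ be the type $\bigcup_{j\in T,\,a\in Z}U_{j,a}$.

Draw a uniform permutation $\pi$ of $[L]$ and put $T_i=\{\pi(i),\dots,\pi(L)\}$. In phase $i=1,\dots,L$, the $m$ types $T_i\otimes Z$ with $Z\in\mathcal S$ arrive. Afterwards, for every nonempty $T\subseteq[L]$, the types $T\otimes Z$ arrive, where $Z$ ranges over $\mathcal A$ if $T\in\{T_1,\dots,T_L\}$ and over $\mathcal B$ otherwise. There are at most $2^L\cdot 8m/C=m$ of these late vertices. Pad both sides to size $n$ with isolated vertices.

A nonempty set of offline vertices lies in $T\otimes Z$ exactly when its blocks lie in $T$ and its cell labels lie in $Z$. By the first property, each $T$ contributes the same amount to the advice whether or not it is one of the $T_i$. So the advice does not depend on $\pi$. By the second property, phase $i$ can be matched perfectly to block $\pi(i)$, so $n^*\ge Lm$.

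Condition on $T_1,\dots,T_i$ and the algorithm's coins. For $j\ge i$, the block $\pi(j)$ is uniform in $T_i$. It therefore receives at most $m/(L-i+1)$ matches from phase $i$ in expectation. The expected number of matches is at most
$$m+m\sum_{j=1}^L\min\Big\{1,\sum_{i\le j}\frac1{L-i+1}\Big\}\le Lm\int_0^1\min\Big\{1,\ln\frac1{1-x}\Big\}\,dx+O(m).$$
The integral equals $1-1/e$, so some $\pi$ witnesses the theorem. ∎

The hard graphs above have very low rank. The next proposition shows that a rank deficit is unavoidable. It is an online form of the elimination argument used in algebraic matching algorithms (Rabin and Vazirani, 1989).

**Proposition 3.3.** *With exact advice of order 2, a deterministic algorithm makes $\operatorname{rk}(V,U)$ matches under any arrival order.*

*Proof.* When $v$ arrives, let $X$ be the free offline vertices and let $A$ be the adjacency matrix between the later arrivals and $X$. Subtracting the observed arrivals from the advice gives $A^{\top}A$, and hence $\ker A$.

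If some $z\in\ker A$ is not orthogonal to the row of $v$, match $v$ to a neighbor $u\in X$ with $z_u\ne0$. Removing row $v$ lowers the rank by one. Removing column $u$ then does not lower it, because that column depends on the others. If there is no such $z$, row $v$ lies in the row space of $A$, and we discard $v$. In both cases, the number of matches plus the remaining rank is unchanged. ∎

## 4 Low-order advice for random arrivals

This section presents DecodeAndMatch (Algorithm 1). Its parameters are
$$s=\lfloor (k-1)/8\rfloor,\qquad \eta=2^{1-s},\qquad\gamma=\sqrt{2\eta},\qquad b=\lceil\gamma^{-1/3}\rceil .$$
We assume $k\ge25$, so that $\gamma<1$. Smaller $k$ is absorbed by the constant in Theorem 4.1.

> **Algorithm 1: DecodeAndMatch**
>
> 1. Decode the advice into a set $\hat T$ of types, counts $\hat c$ on $\hat T$, and a subspace $\Lambda\subseteq\mathbb R^U$ (Lemma 4.4). Call an arrival *listed* if its type is in $\hat T$, *hidden* if its type is in $\Lambda\setminus\hat T$, and *stray* otherwise.
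> 2. Leave the first $\mathrm{Binomial}(n,1/b)$ arrivals unmatched. Call this set $S$, and let $c_S$ be its histogram.
> 3. Form the *plan graph*. It has $\max\{0,\hat c(t)-c_S(t)\}$ vertices of each type $t\in\hat T$, and $b$ copies of each hidden vertex of $S$.
> 4. Compute a maximum matching $\hat M$ of the plan graph. Let $X$ be the offline vertices matched to copies.
> 5. On the remaining arrivals, run Mimic with $\hat M$ for listed vertices and Ranking restricted to $X$ for hidden vertices. Discard strays.

**Intuition behind DecodeAndMatch.** Proposition 3.3 suggests that marginals are informative about graphs of high rank. A random prefix is informative about graphs of low rank, because their neighborhoods have small VC dimension. We show that the advice splits every graph into a part that it reveals exactly and a part of low rank. The prefix tells us which offline vertices to reserve for the second part. Low rank also forces a spread fractional matching, which lets Ranking fill almost all the reserved vertices.

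**Theorem 4.1.** *DecodeAndMatch runs in time $n^{O(k)}$. There is $\varepsilon_k=O(2^{-k/48})$ such that, under random arrivals, its expected number of matches is*

- *(a) at least $(1-\varepsilon_k)\,n^*$ if the advice is exact;*
- *(b) at least $n^*-\|c^*-c'\|_1-\varepsilon_kn$ if the advice is computed from another histogram $c'$ on $n$ online vertices.*

**Theorem 4.2.** *Let $k\ge1$ and $n\ge(k+1)2^{k+1}$. Under random arrivals, every algorithm with exact advice of order $k$ has competitive ratio at most $1-2^{-2k-3}/(k+1)$.*

Section 4.1 describes the decoding, and Section 4.2 studies matchings in graphs of low rank. Sections 4.3 and 4.4 prove the two theorems.

### 4.1 What the advice leaves hidden

**Lemma 4.3.** *Let $s\ge1$ and $\Gamma\subseteq\{0,1\}^U$. Suppose that $\sigma:\Gamma\to\mathbb R\setminus\{0\}$ satisfies $\sum_{x\in\Gamma}\sigma(x)P(x)=0$ for all polynomials $P$ of degree at most $4s$. Then for every $Y\subseteq U$,*
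$$\operatorname{rank}\{x|_Y:x\in\Gamma\}\le2^{1-s}\,\big|\{x\in\Gamma:x|_Y\ne0\}\big| .$$

*Proof.* Let $\ell$ be a linear form and put $a(x)=|\sigma(x)|^{1/s}\ell(x)^2$. We first show that
$$\max_{x\in\Gamma}a(x)\le2^{1-s}\sum_{x\in\Gamma}a(x).\tag{2}$$
For a subcube $Q$ that contains a point of $\Gamma$ with $a>0$, define
$$R(Q)=\frac{\sum_{x\in\Gamma\cap Q}a(x)}{\max_{x\in\Gamma\cap Q}a(x)}\ge1 .$$
If (2) fails, the whole cube has $R<2^{s-1}$. Starting from it, repeat the following step.

Let $x$ maximize $a$ on $\Gamma\cap Q$. If another point $x'\in\Gamma\cap Q$ has $a(x')\ge a(x)/2$, split $Q$ along a coordinate where the two differ, into $Q_0\ni x$ and $Q_1\ni x'$. Then $R(Q)\ge R(Q_0)+R(Q_1)/2$. So one half has $R\le\frac23R(Q)$, and we move to it.

The process stops after at most $\log_{3/2}2^{s-1}\le2s$ splits. In the final subcube $Q$, with maximizer $x$,
$$\sum_{x'\in\Gamma\cap Q,\ x'\ne x}a(x')^s\le\Big(\frac{a(x)}2\Big)^{s-1}(R(Q)-1)\,a(x)<a(x)^s .$$
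The indicator of $Q$ is a product of at most $2s$ literals, so $P=\mathbf 1_Q\cdot\ell^{2s}$ has degree at most $4s$. On $\Gamma\cap Q$ we have $|\sigma P|=a^s$. Thus one term of $\sum_\Gamma\sigma P$ outweighs all the others together, and the sum is nonzero. This contradiction proves (2).

Now form the matrix with rows $|\sigma(x)|^{1/(2s)}\,x|_Y$ for $x\in\Gamma$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\Gamma$ onto its column space. The squared entries of any vector in this space are the values of $a$ for some $\ell$. Applying (2) to the vector $\Pi e_x$ gives
$$\Pi_{xx}^2\le2^{1-s}\|\Pi e_x\|^2=2^{1-s}\,\Pi_{xx}.$$
So $\Pi_{xx}\le2^{1-s}$. Moreover, $\Pi_{xx}=0$ whenever $x|_Y=0$. The rank is the trace of $\Pi$, and the lemma follows. ∎

Call a realized type *exposed* if some polynomial of degree at most $4s$ is nonzero on it and zero on every other realized type. Let $\hat T$ be the set of exposed types and $\hat c$ their counts. Let $W$ be the online vertices whose types are not exposed, and let $\Lambda$ be the span of their types.

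**Lemma 4.4.** *The triple $(\hat T,\hat c,\Lambda)$ can be computed from exact advice of order $8s+1$ in time $n^{O(s)}$. For every $Y\subseteq U$, we have $\operatorname{rk}(W,Y)\le\eta\,|N_W(Y)|$. In particular, $\dim\Lambda\le\eta n$.*

*Proof.* View each realized type as an evaluation functional on polynomials of degree at most $4s$. A type is exposed exactly when it takes part in no linear dependency among these functionals. A generic dependency is therefore supported on precisely the types of $W$, and Lemma 4.3 gives the rank bound.

For the computation, order the $n$ coordinates. For $z\in\{0,1\}^i$, let $E_z$ be the space of polynomials of degree at most $4s$ that vanish on every realized type not beginning with $z$. This is the kernel of the positive semidefinite form
$$P\mapsto\sum_{v\in V}P(v)^2\sum_{j\le i}(v_j-z_j)^2 .$$
The inner sum is an affine function on the Boolean cube, so the advice determines this form.

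Call $z$ *live* if some $P\in E_z$ has $\sum_vP(v)^2>0$. This can be decided from the advice by linear algebra. Prefixes of live strings are live. Every live string begins some realized type, so at most $n$ strings of each length are live. We can thus list all live strings by extending one bit at a time.

The live strings of length $n$ are exactly the exposed types. For such a $z$ and a witness $P$, the count is $\hat c(z)=\sum_vP(v)^2/P(z)^2$. Subtracting the exposed vertices from the advice of order 2 gives $\sum_{v\in W}vv^{\top}$, whose column space is $\Lambda$. ∎

### 4.2 Matchings in graphs of low rank

To treat exact and inexact advice together, we consider a set $W\subseteq V$ and an integer $\bar n\ge n^*$ such that
$$\operatorname{rk}(W,Y)\le\eta\,\big(|N_W(Y)|+\bar n\big)\qquad\text{for all }Y\subseteq U.\tag{3}$$

**Lemma 4.5.** *Assume (3). Let $W'\subseteq W$ satisfy $|W\setminus W'|\le\bar n$, and let $Y\subseteq U$. Then there is a $\gamma$-spread fractional matching between $W'$ and $Y$ of value at least $\nu(W',Y)-2\gamma\bar n$.*

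*Proof.* By max-flow min-cut, the largest value of such a fractional matching is
$$\phi=|W'\setminus A|+|Y\setminus B|+\gamma e$$
for some $A\subseteq W'$ and $B\subseteq Y$, where $e$ is the number of edges between $A$ and $B$. Since $\phi\le n^*\le\bar n$, we have
$$|N_W(B)|\le|W\setminus W'|+|W'\setminus A|+e\le2\bar n+e.$$

Take a maximum matching between $A$ and $B$, of size $\mu$, and suppose $\mu>0$. Say that two of its edges conflict if a graph edge joins them. There are at most $e-\mu$ conflicting pairs. By Turán's theorem, some conflict-free set has size at least
$$\frac{\mu^2}{\mu+2(e-\mu)}\ge\frac{\mu^2}{2e}.$$
This set gives an identity submatrix, so (3) yields $\mu^2\le2\eta\,e\,(e+3\bar n)$. Hence $\mu\le\gamma(e+2\bar n)$, which also holds when $\mu=0$. Finally,
$$\nu(W',Y)\le|W'\setminus A|+|Y\setminus B|+\mu\le\phi+2\gamma\bar n .\qquad∎$$

**Lemma 4.6.** *If a graph has a $\gamma$-spread fractional matching $x$ of value $|x|$, then Ranking makes at least $(1-2\sqrt\gamma)|x|$ matches in expectation under random arrivals.*

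*Proof.* Give the online vertices independent uniform arrival times $t_v\in[0,1]$, and write $y_u$ for the ranks. Let $M$ be the resulting matching. Put $\delta=\sqrt\gamma$ and draw $\xi$ uniformly from $[0,\delta]$. For each pair $(v,u)\in M$, give one unit of credit to $v$ if $y_u<t_v+\xi$, and to $u$ otherwise. Let $\alpha_w$ be the expected credit of vertex $w$, so that $\sum_w\alpha_w=\mathbb E|M|$.

Fix an edge $(v,u)$ and condition on all other times and ranks. Let $F(t)$ be the rank of the partner of $v$ when $t_v=t$ and $u$ is deleted. Let $G(y)$ be the time at which $u$ is matched when $y_u=y$ and $v$ is deleted. Each is $\infty$ if there is no match. Ignoring ties, we have three cases.

- If $F(t)<y$, then $v$ is credited when $t_v=t$ and $\xi=y-t$, whatever $y_u$ is. This follows from Lemma 2.1.
- If $G(y)<t$, then $u$ is credited when $y_u=y$ and $\xi=y-t$, whatever $t_v$ is. This also follows from Lemma 2.1.
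- Otherwise, when $(t_v,y_u)=(t,y)$, the vertex $u$ is the free neighbor of $v$ of least rank at time $t$. So $(v,u)\in M$.

The strip $\{(t,y):0\le t\le1-\delta,\ t\le y\le t+\delta\}$ has area $\delta(1-\delta)$ and is covered by these cases. Removing the conditioning gives
$$\delta\alpha_v+\delta\alpha_u+\Pr[(v,u)\in M]\ge\delta(1-\delta).$$
Multiply by $x_{vu}/\delta$ and sum over the edges. Since $x_{vu}\le\delta^2$, we obtain $(1+\delta)\,\mathbb E|M|\ge(1-\delta)|x|$. ∎

### 4.3 Completing the analysis of DecodeAndMatch

The next lemma applies to any triple $(\hat T,\hat c,\Lambda)$, whether or not it was decoded from exact advice. Let $D^0$ be the number of strays, and put
$$D^+=\sum_{t\in\hat T}(\hat c(t)-c^*(t))_+,\qquad D^-=\sum_{t\in\hat T}(c^*(t)-\hat c(t))_+,\qquad D=D^0+D^++D^- .$$

**Lemma 4.7.** *If the set $W$ of hidden vertices satisfies (3), then lines 2–5 of Algorithm 1 make at least $n^*-D-O(\gamma^{1/3})\,\bar n$ matches in expectation.*

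*Proof.* The set $S$ contains each online vertex independently with probability $1/b$. Given the prefix, the other vertices arrive in uniformly random order.

**Step 1: The plan is large.** Fix a maximum matching of the graph without strays. Let $M_0$ be its edges at listed vertices, and let $X^*$ be the offline vertices it matches to $W$. Then $|M_0|+|X^*|\ge n^*-D^0$. Lemma 4.5 gives a $\gamma$-spread fractional matching $x$ between $W$ and $X^*$ of value at least $|X^*|-2\gamma\bar n$.

Give every copy of $v\in W\cap S$ the weights $x_{vu}$. The load on $u\in X^*$ is then $b\sum_{v\in W\cap S}x_{vu}$. It has mean $\sum_vx_{vu}\le1$ and variance at most $b\gamma$. Scaling it down to 1 when necessary costs at most $\sqrt{b\gamma}$ in expectation.

Add the edges of $M_0$ whose online endpoints lie outside $S$. The plan graph contains a counterpart of every listed vertex outside $S$, with at most $D^-$ exceptions. Integrality of bipartite matching gives
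$$\mathbb E|\hat M|\ge n^*-D^0-D^--\big(1/b+2\gamma+\sqrt{b\gamma}\big)\bar n .\tag{4}$$

**Step 2: The reserved vertices can be matched.** Fix a minimum vertex cover $V_0\cup U_0$ of the graph between $W$ and $U$, where $V_0\subseteq W$ and $U_0\subseteq U$. By König's theorem, $|V_0|+|U_0|\le\bar n$ and $\nu(W\setminus V_0,U_0)=|U_0|$. Consider the family
$$\mathcal F=\{N_W(Y):Y\subseteq U\setminus U_0\}$$
of subsets of $V_0$, and let $\Delta=\max_{F\in\mathcal F}\big(b\,|F\cap S|-|F|\big)\ge0$.

If $\mathcal F$ shatters a set $Z$, then each vertex of $Z$ has a neighbor in $U\setminus U_0$ adjacent to no other vertex of $Z$. This gives an identity submatrix, so (3) implies
$$|Z|\le\operatorname{rk}(W,U\setminus U_0)\le2\eta\bar n=\gamma^2\bar n.$$
By the Sauer–Shelah lemma, $\ln|\mathcal F|\le\gamma^2\bar n\ln(e/\gamma^2)$. Each variable in the maximum defining $\Delta$ is a sum of at most $\bar n$ independent centered terms, each with range of length $b$. Hoeffding's maximal inequality gives
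$$\mathbb E\Delta\le b\sqrt{\tfrac12\,\bar n\ln|\mathcal F|}=O(\gamma^{1/3})\,\bar n .$$

Since $\hat M$ matches $X$ to copies, every $Y\subseteq X\setminus U_0$ satisfies $|Y|\le b\,|N_W(Y)\cap S|\le|N_W(Y)|+\Delta$. The deficiency form of Hall's theorem gives
$$\nu(W,X\setminus U_0)\ge|X\setminus U_0|-\Delta.$$

**Step 3: Ranking fills the reserved vertices.** Apply Lemma 4.5 to $(W\setminus V_0,\,U_0)$ to obtain $x^0$, which does not depend on $S$. Its value is at least $|U_0|-2\gamma\bar n$. Its restriction to $X\cap U_0$ therefore has value at least $|X\cap U_0|-2\gamma\bar n$.

Apply the lemma also to $(W,\,X\setminus U_0)$ to obtain $x^1$, whose online endpoints all lie in $V_0$. Together, $x^1$ and the restriction of $x^0$ form a $\gamma$-spread fractional matching into $X$ of value at least $|X|-\Delta-4\gamma\bar n$.

Deleting $S$ lowers this value by at most $|V_0\cap S|+\sum_{v\in S}\sum_ux^0_{vu}$. The expectation of this loss is at most $(|V_0|+|U_0|)/b\le\bar n/b$. Condition on the prefix and apply Lemma 4.6 to the graph between $W\setminus S$ and $X$. It follows that Ranking makes at least $\mathbb E|X|-O(\gamma^{1/3})\,\bar n$ matches in expectation.

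Mimic uses only offline vertices outside $X$ and makes at least $|\hat M|-|X|-D^+$ matches. Adding the two contributions and using (4) proves the lemma. ∎

*Proof of Theorem 4.1.* Note that $8s+1\le k$ and $\gamma^{1/3}=O(2^{-k/48})$. The running time follows from Lemma 4.4.

If the advice is exact, then $D=0$, and Lemma 4.4 gives (3) with $\bar n=n^*$. Lemma 4.7 proves (a).

If the advice comes from $c'$, then Lemma 4.4 applied to $c'$ gives $\dim\Lambda\le\eta n$. So (3) holds with $\bar n=n$. The histogram $c'$ agrees with $\hat c$ on $\hat T$ and vanishes on stray types. Hence $D\le\|c^*-c'\|_1$, and Lemma 4.7 proves (b). ∎

### 4.4 The exponential rate is necessary

*Proof of Theorem 4.2.* Let $h=(k+1)2^k$. A *half* has $h$ offline vertices, divided into $k+1$ cells of size $2^k$. It has $k2^k$ online *fillers*, each adjacent to all $h$ of them.

In an *odd* half, each odd-sized set of cells contributes one further online vertex, adjacent to the union of those cells. In an *even* half, each nonempty even-sized set does. Call these vertices *witnesses*. An odd half has $h$ online vertices and an even half has $h-1$. In both cases all of them can be matched, by matching the witnesses first.

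A nonempty set of at most $k$ offline vertices in a half meets $j\le k$ cells. It has $2^{k-j}$ common neighbors among the witnesses, for either parity.

A *gadget* consists of two halves and one online vertex $v$ adjacent to all their offline vertices. A fair coin decides which half is odd, and the other is even. The gadget has a perfect matching of size $2h$, and its advice does not depend on the coin. Take $\lfloor n/(2h)\rfloor$ independent gadgets and pad with isolated vertices.

With probability $2^{-k-1}$, the vertex $v$ precedes all $2^{k+1}-1$ witnesses of its gadget. In that event, everything seen so far is independent of the coin. So with conditional probability at least $1/2$, the vertex $v$ is not matched into the even half, and an offline vertex there stays unmatched. The expected loss is at least $2^{-k-2}$ per gadget, which is a fraction $2^{-2k-3}/(k+1)$ of $n^*$. ∎

## 5 Untrusted advice

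Decoding turns the advice into a histogram over few classes, so the test of Choo et al. (2024) applies to it. We use the estimator of Jiao et al. (2018), in the form adapted to random arrivals in Section 4.2 of Choo et al.:

> Fix $\theta>0$. Group the types into at most $n+2$ classes, let $p^*$ be the distribution of the online vertices over the classes, and let $\hat p$ be a known distribution. The first $o(n)$ random arrivals suffice to estimate $\|p^*-\hat p\|_1$ to within $\theta$ with probability at least $1-\theta$.

**Theorem 5.1.** *Fix $k$, let $n$ be sufficiently large, and let Baseline be any advice-free algorithm with ratio $\beta$ under random arrivals. There is an algorithm whose expected number of matches is at least $(1-O(2^{-k/48}))\,n^*$ with exact advice of order $k$, and at least $\beta n^*-O(2^{-k/48})\,n$ with arbitrary advice.*

*Proof.* Run the decoder, stopping if more than $n$ strings of one length are live. Unless it returns positive integer counts of total at most $n$ and a subspace of dimension at most $\eta n$, the advice is not exact, and we run Baseline. Otherwise (3) holds with $\bar n=n$.

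Use the classes $\hat T\cup\{\text{hidden},\text{stray}\}$. Let $\hat p$ equal $\hat c/n$ on $\hat T$, and put its remaining mass on the hidden class. Then $D\le n\|p^*-\hat p\|_1$. Set $\theta=2^{-k/48}$ and estimate this distance from $S$, which is long enough with probability $1-o(1)$.

If $S$ is long enough and the estimate is at most $\theta$, continue with Algorithm 1. Otherwise run Baseline on the remaining arrivals, inserting $|S|$ isolated vertices at random positions. Given the prefix, Baseline makes at least $\beta(n^*-|S|)$ matches in expectation, and $\mathbb E|S|=O(\theta)n$.

Exact advice is rejected with probability at most $\theta+o(1)$, so the first claim follows from Theorem 4.1(a). For the second claim there are two cases.

**Case 1: $\|p^*-\hat p\|_1>2\theta$.** The advice is accepted with probability at most $\theta$, and the claim follows from the bound for Baseline.

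**Case 2: $\|p^*-\hat p\|_1\le2\theta$.** By Lemma 4.7, Algorithm 1 falls short of $n^*$ by $O(\theta)n$ in expectation. The shortfall is nonnegative, so the same bound applies to its contribution on the event of acceptance. The bound for Baseline covers the complementary event. ∎

## 6 Discussion and future directions

For $\omega(1)\le k\le c\log n/\log\log n$, the same advice gives no worst-case improvement under adversarial arrivals and ratio $1-o(1)$ under random arrivals. Several questions remain open.

1. **The adversarial threshold.** A factor of $\log\log n$ separates Theorem 3.1 from exact recovery. The gap would close if Lemma 3.2 held with $m=2^{O(k)}$ for each fixed $C$.

2. **The exponent and small orders.** Our constants are asymptotic and give nothing for small $k$. What is the right constant in $2^{-\Theta(k)}$? Do pairwise overlaps already beat every advice-free algorithm under random arrivals?

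3. **Noisy marginals.** Theorem 4.1(b) tolerates advice computed from an inaccurate histogram. Our decoder relies on exact kernels, however, and we have no comparable guarantee when entries of the table are perturbed separately. How much precision is needed?
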